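\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\rank}{\operatorname{rank}}

\title{Dimension-Free Rank Lifting from Disjoint Wedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exact rank lifting theorem of Becchetti, Russo and
Skorupinski. Suppose that the rows of $X\in\R^{m\times d}$ span lines at pairwise
angles at least $\theta$, that $R\in\R^{d\times n}$ is standard Gaussian, and that
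$\sigma$ is a positively homogeneous nonpolynomial activation. The theorem says
that $\sigma(XR)$ has rank $m$ with probability at least $1-\delta$ once
\[
    n\ge\frac{8\pi}{\theta}\max\left\{m,\,4\log\frac1\delta\right\}.
\]
The original proof couples two Gaussian vectors and estimates the probability
that they fall in adjacent chambers of a hyperplane arrangement. We use one
Gaussian vector and surround the hyperplanes by disjoint wedges, a variant of the
gradient regions of Zou and Gu. The triangle inequality and a union bound then
give the theorem for the whole class of activations, with the same constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

A hidden layer with random, frozen weights turns the training of a neural network
into linear regression. If the data points are the rows of $X\in\R^{m\times d}$
and the hidden weights are the columns of $R\in\R^{d\times n}$, the design matrix
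of this regression is $\sigma(XR)$, with the activation $\sigma$ acting entrywise.
Every labeling of the data can be fitted exactly when this matrix has rank $m$.
A nonlinear $\sigma$ can achieve this even if $X$ has low rank, which is called
\emph{rank lifting}.

Drago et al.~\cite{Drago} studied rank lifting for Gaussian weights and the sign
activation. In general dimension, their width bound is exponential in $m$ and
grows with $d$. Becchetti, Russo and Skorupinski~\cite{BRS} obtained a bound that
is linear in $m$, is free of $d$, and covers all positively homogeneous
nonpolynomial activations.

\subsection{Our Contributions and Techniques}

We give a simpler proof of the main theorem of~\cite{BRS}, which answers the
following question.

\begin{question}[Exact Rank Lifting]
If the data points span lines at pairwise angles at least $\theta$, which width
$n$ makes $\sigma(XR)$ have rank $m$ with probability at least $1-\delta$?
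\end{question}

\begin{theorem}[Thm.~\ref{thm:main} informal]
For sign, Heaviside, ReLU, ReLU powers and the other positively homogeneous
nonpolynomial activations, width $O(\theta^{-1}\max\{m,\log(1/\delta)\})$ is enough.
\end{theorem}

The proof is self-contained and is given in full in Section~\ref{sec:exact}. The
paper~\cite{BRS} also bounds the smallest eigenvalue of the feature Gram matrix
(\emph{stable} rank lifting). That is a separate result, proved there by kernel
expansions, and we do not treat it.

\paragraph{Proof overview.}
As in~\cite{BRS}, the task is to show that a random column violates any given
linear relation with probability $\Omega(\theta)$. That is, for normalized data
points $u_1,\dots,u_k$ and nonzero $a_1,\dots,a_k$, the sum
\[
    F(g)=\sum_{i=1}^k a_i\,\sigma(\langle u_i,g\rangle)
\]
must be nonzero on a set of Gaussian measure $\Omega(\theta)$, whatever $k$ and
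$d$ are.

From each point $y$ of the hyperplane $u_i^\perp$, move perpendicularly in both
directions, by up to half the distance from $y$ to the nearest other hyperplane.
These segments fill out the \emph{wedge} of $u_i^\perp$. A point of this wedge is
closer to $u_i^\perp$ than to any other hyperplane, so the $k$ wedges are
disjoint. On the two halves of a segment, $F$ is given by two different
polynomials, so $F$ is nonzero on at least half of every wedge. A union bound
shows that every wedge has measure at least $\sin\theta/(4k)$. When we add the
$k$ contributions, $k$ cancels.

\subsection{Related Work}

\paragraph{Rank lifting and hyperplane arrangements.}
The only earlier proof of the theorem that we know is that of~\cite{BRS}, and we
keep two of its ideas. One is the standard passage from subspace escape to full
rank by revealing columns one at a time (see also~\cite{KMTM}). The other is that
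a linear relation cannot hold on both sides of a hyperplane at which just one of
its terms changes branch. This appears in~\cite{Drago} for sign,
in~\cite{HLXZ,PTS} for ReLU, and in~\cite{BRS} for every degree. What we replace
is the quantitative core, which turns this local fact into a probability bound.
Remark~\ref{rem:comparison} compares the two arguments.

\paragraph{Gradient regions in overparameterized networks.}
Resampling a Gaussian weight along one data point, while the other preactivations
keep their signs, is a known way to bound gradients of ReLU networks from
below~\cite{LL,ALS,ZCZG}. Oymak and Soltanolkotabi~\cite[Appendix~I]{OS} use it to
show that the Heaviside kernel has smallest eigenvalue $\Omega(\theta/m^2)$.
Closest to our proof is the work of Zou and Gu~\cite[Lemma~C.1]{ZG}. They attach
a ``gradient region'' to every data point and show that the regions are disjoint,
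that each has measure $\Omega(\theta/m)$, and that a neuron's gradient is large on
half of each. Our three steps follow their scheme. We apply it to the support of
a linear relation and to activations of every degree. We also let the thickness
of a region vary from point to point, where theirs is fixed. This leaves no
cutoff to tune and yields the constant of~\cite{BRS}.

\section{Setup and Assumptions}\label{sec:setup}

The two assumptions below are those of~\cite{BRS}.

\paragraph{Projective separation.}
The rows $x_1,\dots,x_m$ of $X$ are nonzero. We put $u_i=x_i/\|x_i\|_2$ and
$\theta_{ij}=\arccos\langle u_i,u_j\rangle$, and we let $U$ have rows
$u_1,\dots,u_m$.

\begin{assumption}[Projective separation]\label{as:sep}
There is $\theta\in(0,\pi/2]$ with $\theta_{ij}\in[\theta,\pi-\theta]$ whenever
$i\ne j$.
\end{assumption}

In particular, $\sin\theta_{ij}\ge\sin\theta\ge2\theta/\pi$.

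\paragraph{Activation functions.}
We describe an activation by its two branches.

\begin{assumption}[Positively homogeneous nonpolynomial activations]\label{as:act}
There are an integer $q\ge0$ and real numbers $b_+\ne b_-$ such that
\[
    \sigma(t)=b_+t^q\quad\text{for }t>0,
    \qquad
    \sigma(t)=b_-t^q\quad\text{for }t<0.
\]
No condition is placed on $\sigma(0)$.
\end{assumption}

In the notation of~\cite{BRS}, $b_+=c_+$ and $b_-=(-1)^qc_-$. Almost surely no
entry of $UR$ is zero, and then row $i$ of $\sigma(XR)$ is $\|x_i\|_2^q$ times row
$i$ of $\sigma(UR)$. The two matrices thus have the same rank, and we work with
$U$.

\section{Exact Rank Lifting}\label{sec:exact}

\begin{theorem}[{Exact rank lifting \cite[Theorem~3.1]{BRS}}]\label{thm:main}
Suppose that Assumptions~\ref{as:sep} and~\ref{as:act} hold and that the $n$
columns of $R$ are independent with law $\mathcal N(0,I_d)$. For every
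$\delta\in(0,1)$,
\[
    n\ge\frac{8\pi}{\theta}\max\left\{m,\,4\log\frac1\delta\right\}
    \quad\Longrightarrow\quad
    \Pb\bigl(\rank(\sigma(XR))=m\bigr)\ge1-\delta.
\]
\end{theorem}

We first treat a single column and then iterate.

\begin{lemma}[Subspace escape]\label{lem:escape}
Under Assumptions~\ref{as:sep} and~\ref{as:act}, for $g\sim\mathcal N(0,I_d)$ and
every subspace $V\subsetneq\R^m$,
\[
    \Pb\bigl(\sigma(Ug)\notin V\bigr)\ge\frac{\sin\theta}{8}\ge\frac{\theta}{4\pi}.
\]
\end{lemma}

\begin{proof}
Take a nonzero $a\in V^\perp$, number the data so that its nonzero entries are
$a_1,\dots,a_k$, and put $F(g)=\sum_{i=1}^ka_i\sigma(\langle u_i,g\rangle)$. If
$F(g)\ne0$, then $\sigma(Ug)\notin V$. For $k=1$ this has probability at least
$1/2$, as $b_+$ and $b_-$ are not both zero. So let $k\ge2$. The indices $i,j$
range over $\{1,\dots,k\}$.

For each $i$, write $g=y_i+t_iu_i$ with $y_i\perp u_i$. Then
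$t_i=\langle u_i,g\rangle$ is standard normal and independent of $y_i$. Define
the wedge $W_i$ by
\[
    r_i=\frac12\min_{j\ne i}|\langle u_j,y_i\rangle|,
    \qquad
    W_i=\{|t_i|<r_i\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:triangle}
    |\langle u_j,y_i+tu_i\rangle|\ge2r_i-|t|>|t|
    \qquad\text{whenever }j\ne i\text{ and }|t|<r_i.
\end{equation}

\emph{Step 1: the wedges are disjoint.}
On $W_i$, taking $t=t_i$ in~\eqref{eq:triangle} gives $|t_j|>|t_i|$ for all
$j\ne i$. This can hold for at most one $i$.

\smallskip
\emph{Step 2: $F$ is nonzero on half of each wedge.}
Condition on $y_i$, which fixes $r_i$. By~\eqref{eq:triangle}, the terms $j\ne i$
of $F(y_i+tu_i)$ do not change branch on the interval $|t|<r_i$, so there they add
up to one polynomial $J(t)$. Hence
\[
    F(y_i+tu_i)=
    \begin{cases}
        J(t)+a_ib_+t^q, & 0<t<r_i,\\
        J(t)+a_ib_-t^q, & -r_i<t<0.
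    \end{cases}
\]
These two polynomials differ, so at least one is nonzero and has finitely many
roots. Since $t_i$ has a symmetric density, averaging over $y_i$ gives
$\Pb(W_i\cap\{F(g)\ne0\})\ge\frac12\Pb(W_i)$.

\smallskip
\emph{Step 3: each wedge has probability at least $\sin\theta/(4k)$.}
Fix $i$. For $j\ne i$, the projection of $u_j$ onto $u_i^\perp$ has length
$\sin\theta_{ij}$, so $\langle u_j,y_i\rangle=z_j\sin\theta_{ij}$ with $z_j$
standard normal. Thus $r_i\ge\lambda\mu$, where $\lambda=\frac12\sin\theta\le1$
and $\mu=\min_{j\ne i}|z_j|$.

Let $H(s)=\Pb(|t_i|<s)$ for $s\ge0$. The normal density decreases on $[0,\infty)$,
so $H$ is concave, and $H(0)=0$ gives $H(\lambda s)\ge\lambda H(s)$. Each
$H(|z_j|)$ is uniform on $[0,1]$, so $\Pb(H(\mu)\le s)\le ks$ by a union bound.
As $t_i$ is independent of $r_i$,
\[
    \Pb(W_i)=\E H(r_i)\ge\lambda\,\E H(\mu)
    \ge\lambda\int_0^{1/k}(1-ks)\,ds=\frac{\lambda}{2k}.
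\]

The three steps together give
\[
    \Pb(F(g)\ne0)\ge\frac12\sum_{i=1}^k\Pb(W_i)\ge\frac\lambda4=\frac{\sin\theta}{8}.
    \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_\ell$ be the span of the first $\ell$ columns of $\sigma(UR)$, and let
$Y_\ell=2^{m-\dim V_\ell}-1$. This nonnegative integer never increases with
$\ell$, and it is zero exactly when $V_\ell=\R^m$. Condition on the first $\ell$
columns. If $Y_\ell>0$, then by Lemma~\ref{lem:escape} the next column leaves
$V_\ell$ with probability at least $\theta/(4\pi)$, in which case
$Y_{\ell+1}\le Y_\ell/2$. Therefore
$\E Y_{\ell+1}\le(1-\frac{\theta}{8\pi})\,\E Y_\ell$, and
\[
    \Pb\bigl(\rank(\sigma(UR))<m\bigr)\le\E Y_n\le2^me^{-n\theta/(8\pi)}.
\]
This is at most $\delta$, because
$\frac{n\theta}{8\pi}\ge\max\{m,4\log\frac1\delta\}\ge\frac34m+\log\frac1\delta$
and $\log2<\frac34$.
\end{proof}

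\begin{remark}[Comparison with the original proof]\label{rem:comparison}
In~\cite[Lemma~3.2]{BRS}, the bound $\theta/(4\pi)$ is reached by studying the
zeros of $F$ chamber by chamber and coupling $g$ with a second Gaussian vector at
angle $\arctan(\theta/k)$. One must then bound the probability that exactly one
hyperplane separates the two vectors~\cite[Lemma~B.1]{BRS}. That estimate uses
second-order inclusion--exclusion, Sheppard's formula, a four-variable Gaussian
integral for double crossings, Nabeya's formula for bivariate absolute moments,
and inequalities for $\cot$ and $\arctan$. None of these is needed above. There
are no chambers or facets, the polynomials have one variable, and Step~3 uses
only the marginal laws of the $z_j$. The one integral we evaluate is the area of
a triangle.
\end{remark}

\begin{remark}[A smaller constant]
Since $|\langle u_i,u_j\rangle|\le\cos\theta$, the factor $1/2$ in $r_i$ may be
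raised to $1/(1+\cos\theta)$. The middle expression in~\eqref{eq:triangle} becomes
$(1+\cos\theta)r_i-|t|\cos\theta$, which still exceeds $|t|$. The proof then runs
with $\lambda=\tan(\theta/2)\in[\theta/2,1]$ and gives escape probability at least
$\theta/8$. Hence Theorem~\ref{thm:main} also holds with $16$ in place of $8\pi$.
\end{remark}

\end{document}
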